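# The optimal entropy bound for bounded switched systems with a given signed interconnection graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known matrix-measure bounds for the topological entropy of a switched nonlinear system are proportional to the state dimension $n$. For systems with bounded solutions, the factor $n$ is replaced here by an explicit integer $d(G)$ that depends only on the signed graph $G$ of the Jacobian matrices. The new bound holds for every switching signal, provided that in each mode every coupling of prescribed sign is either absent or nowhere zero. Smooth, periodically switched systems are constructed to show that $d(G)$ is the smallest valid factor for every $G$. For a strongly connected graph, $d(G)$ equals $0$ for chains and $1$ for rings with no oppositely signed pair of couplings, and is one of $n-3$, $n-2$, $n-1$ in all other cases. When $d(G)=0$, the entropy of a bounded system is zero even without the nonvanishing condition. In particular, the switched Lotka–Volterra examples of Yang, Liberzon, and Hespanha have zero entropy.

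## I. Introduction

Topological entropy is the exponential rate at which a system produces trajectories that can be told apart at a fixed resolution. It governs the data rates needed in estimation and control, and since it can rarely be computed, one relies on bounds.

For switched nonlinear systems, Yang, Liberzon, and Hespanha [1] bounded the entropy by $n$ times a weighted average of matrix measures of the Jacobian matrices. For interconnected systems they obtained a bound from "network-level" data, which record the magnitudes of the couplings but not their signs. The related bounds of Liberzon [2] and the more recent ones of Yang and Liberzon [3] carry the same factor $n$. The system $\dot x=x$ shows that this factor is needed in general. However, the examples in [1] have bounded solutions and couplings of known sign, as do many models of populations and regulatory networks. This suggests the following question. *If the solutions are bounded and the signed interconnection graph is known, what is the smallest constant that can replace $n$?*

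Several earlier results indicate that the graph should matter. For a diffeomorphism on a compact invariant set, Ruelle's inequality [4], used in both time directions, already lowers $n$ to $n-1$. Compact limit sets of time-invariant cooperative or competitive systems lie on hypersurfaces [5], where the dynamics can be arbitrary [6]. Bounded solutions of strongly cooperative tridiagonal systems converge in the time-invariant case [7] and entrain in the periodic case [8]; Floquet bundles for general time dependence are constructed in [9]. Monotone cyclic feedback systems satisfy a Poincaré–Bendixson theorem [10], and time-dependent systems of related types are studied in [11], [12]. The sign patterns behind these phenomena are described in the theory of $k$-positive systems [13], [14]. In the other direction, periodic switching can create horseshoes in the plane (see, e.g., [15]). To our knowledge, no entropy bound under arbitrary switching has been derived from these structures, and the optimal constant has not been considered.

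We define an integer $d(G)$ for every signed graph $G$ in Section II. In Section III we state that $d(G)$ can replace $n$ for bounded systems satisfying a nonvanishing condition on the couplings, and that no smaller number can. We also show that $d(G)=0$ forces zero entropy for bounded systems without that condition. Section IV gives examples, including the exact entropy of those in [1]. The proofs are in Section V, with technical lemmas proved in the Appendix. Section VI lists what remains open.

*Notations:* We write $e_i$ for the standard basis vectors, $\operatorname{co}$ for the convex hull, and $a^+:=\max\{a,0\}$. For a set $C$ of indices, $x_C$ and $f^C$ are the corresponding subvectors and $A_C$ is the corresponding principal submatrix. The $k$-th exterior power is denoted by $\Lambda^k$. Logarithms are natural.

## II. Preliminaries

### A. Switched systems and entropy

Let $f_p:\mathbb R^n\to\mathbb R^n$, $p\in\mathcal P$, be finitely many $C^1$ vector fields, called modes. Let $\sigma:[0,\infty)\to\mathcal P$ be right-continuous, with finitely many switches on each bounded interval. We study
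$$\dot x=f_\sigma(x)\tag{1}$$
with initial states in a compact set $K$ with nonempty interior, and denote its solutions by $\xi_\sigma(t,x)$. We call (1) *bounded* if the solutions from $K$ exist for all $t\ge0$ and stay in a compact box $X$, that is, a product of compact intervals.

Let $N(\varepsilon,T)$ be the largest number of solutions from $K$ such that any two are at least $\varepsilon$ apart at some time in $[0,T]$. As in [1, Sec. II], the *topological entropy* is
$$h(f_\sigma,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log N(\varepsilon,T).$$

We also take the following notions from [1]. The *active time* $\tau_p(t)$ is the time spent in mode $p$ during $[0,t]$, and $\rho_p(t):=\tau_p(t)/t$ is the *active rate*. The set $\mathcal P_\infty$ of *persistent* modes consists of those active at arbitrarily late times. The set $\mathcal P_\infty^+$ of *strongly persistent* modes consists of those with $\limsup_{t\to\infty}\rho_p(t)>0$.

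The *matrix measure* of an induced norm is $\mu(A):=\lim_{t\searrow0}(\|I+tA\|-1)/t$. It is convex in $A$. By Coppel's inequality, the transition matrix of $\dot v=A(t)v$ over $[t_1,t_2]$ has norm at most $\exp\int_{t_1}^{t_2}\mu(A(t))\,dt$.

### B. Signed interconnection graphs

A *signed graph* $G$ on $\{1,\dots,n\}$ is a set of edges $(j\to i,s)$ with $i\ne j$ and $s=\pm1$. An edge is *definite* if $(j\to i,-s)\notin G$. Including both signs describes a coupling of unrestricted sign.

A matrix $A=[a_{ij}]$ *conforms* to $G$ if $(j\to i,\operatorname{sgn}a_{ij})\in G$ whenever $i\neq j$ and $a_{ij}\ne0$. Averages of conforming matrices conform. A bounded system conforms to $G$ if $J_xf_p(v)$ does for all $p\in\mathcal P$ and $v\in X$. It is moreover *regular* if one of the following holds.

- **(R1)** For each definite edge $j\to i$ and each mode $p$, the derivative $\partial f_p^i/\partial x_j$ vanishes either everywhere or nowhere on $X$.
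- **(R2)** We have $X\subset\mathbb R^n_{\ge0}$ and $f_p^i(x)=x_i\,\tilde f_p^i(x)$, where the $\tilde f_p$ are $C^1$ and satisfy (R1).

Both conditions allow couplings to be switched on and off. The second covers population models up to the boundary of the orthant.

By a *component* of $G$ we mean a strongly connected component. A component $C$ is *coherent* if no two of its vertices are joined by edges of opposite signs, regardless of direction. Its *skeleton* is the underlying simple undirected graph. A coherent component is a *chain* if its skeleton is a path, possibly a single vertex, and a *ring* if its skeleton is a cycle of length at least three.

Let $\beta_+(C):=1$ if there are signs $\epsilon_i=\pm1$ with $s=\epsilon_i\epsilon_j$ on all edges of $C$, and $\beta_+(C):=0$ otherwise. Define $\beta_-(C)$ in the same way with $s=-\epsilon_i\epsilon_j$. Thus $\beta_+$ and $\beta_-$ record whether $C$ can be made cooperative or competitive by reflecting coordinates. Set
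$$d(C):=\begin{cases}0,&C\text{ is a chain},\\ 1,&C\text{ is a ring},\\ \#C-1-\beta_+(C)-\beta_-(C),&\text{otherwise},\end{cases}\qquad d(G):=\sum_C d(C).\tag{2}$$
In the third case $d(C)\ge1$. Indeed, either $C$ is not coherent and $\beta_\pm(C)=0$, or $C$ has at least four vertices.

## III. Entropy of bounded switched systems on signed graphs

Our first result is the upper bound. It is proved in Subsection V-C.

**Theorem 1.** *Suppose that (1) is bounded, conforms to $G$, and is regular. Fix a norm on $\mathbb R^n$ and one on each $\mathbb R^C$, with matrix measures $\mu$ and $\mu_C$. For $p\in\mathcal P_\infty$, let*
$$\hat\mu_p:=\limsup_{t\to\infty:\,\sigma(t)=p}\ \max_{v\in\operatorname{co}(\xi_\sigma(t,K))}\mu(J_xf_p(v)),\qquad \hat\mu_p^C:=\limsup_{t\to\infty:\,\sigma(t)=p}\ \max_{v\in\xi_\sigma(t,K)}\mu_C(J_{x_C}f_p^C(v)).$$
*Then*
$$h(f_\sigma,K)\le d(G)\Big(\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}\hat\mu_p\rho_p(t)\Big)^+\tag{3}$$
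*and*
$$h(f_\sigma,K)\le\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}\Big(\sum_Cd(C)\,(\hat\mu_p^C)^+\Big)\rho_p(t).\tag{4}$$

The bound (3) is the general upper bound of [1] with $d(G)$ in place of $n$. We use the version with the convex hull of the reachable set, as in [1, Sec. VI-A] and [3]. The network-level bounds of [1, Sec. IV-A] come from majorizing $\hat\mu_p$, so their corresponding versions improve by the same factor.

**Remark 1.** Every bounded system is regular for some graph, since a coupling that violates (R1) can be given both signs. Doing this for all couplings in a block-diagonal system, we see from (4) that each block dimension $n_i$ in the mode-wise bound of [1, Sec. IV-B] can be replaced by $n_i-1$. The same bound holds for block-triangular systems.

The next result, proved in Subsection V-D, shows that the constants are optimal for every graph.

**Theorem 2.** *Let $G$ be any signed graph, let $a_C>0$ be given for each component, and let $\varepsilon>0$. There are finitely many $C^\infty$ modes, a periodic switching signal, and a cube $K=X$ that is positively invariant for every mode, with the following properties.*

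1. *The system conforms to $G$, and the derivative along each definite edge is nowhere zero in every mode.*
2. *For every mode $p$, component $C$, and $i\in C$,*
$$\frac{\partial f_p^i}{\partial x_i}+\sum_{j\ne i}\Big|\frac{\partial f_p^i}{\partial x_j}\Big|\le a_C\quad\text{on }\mathbb R^n.\tag{5}$$
3. *The entropy satisfies $h(f_\sigma,K)\ge\sum_Cd(C)\,a_C-\varepsilon$.*

The maximum over $i$ of the left side of (5) is the matrix measure for the $\infty$-norm. The two theorems therefore answer the question from the introduction.

**Corollary 1.** *Among all bounded regular systems that conform to $G$ and satisfy (5), the supremum of the entropy is $\sum_Cd(C)\,a_C$. In particular, neither $d(G)$ in (3) nor any $d(C)$ in (4) can be decreased.*

When $d(G)=0$, regularity can be dropped. The proof is in Subsection V-E.

**Theorem 3.** *If every component of $G$ is a chain, then every bounded system that conforms to $G$ has zero entropy, for every switching signal.*

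By Theorem 2, no other graph has this property.

**Remark 2.** Boundedness is essential on every graph. If $B$ conforms to $G$ and has zero diagonal, then for small $\delta>0$ the system $\dot x=(I+\delta B)x$ has entropy $n$ and matrix measure $1+O(\delta)$.

## IV. Examples

Table I evaluates (2) for some strongly connected graphs with $n\ge4$ vertices. One branch or one reversed sign raises the optimal constant from $0$ to at least $n-3$.

**Table I.** The optimal constant for several interconnections.

| Interconnection | $d(G)$ |
|---|---|
| Path of mutualistic or competitive pairs | $0$ |
| Single feedback loop, of either sign | $1$ |
| Tree of mutualistic or competitive pairs, other than a path | $n-3$ |
| All-to-all competition | $n-2$ |
| Path of two-way couplings containing a predator–prey pair | $n-1$ |

**Example 1.** Consider the switched Lotka–Volterra system
$$\dot x_i=\Big(r_\sigma^i+\sum_ja_\sigma^{ij}x_j\Big)x_i,\qquad x\in\mathbb R^n_{\ge0}.$$
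Let $G$ record the signs of the nonzero off-diagonal coefficients over all modes. Condition (R2) is automatic, so Theorem 1 applies whenever the system is bounded.

The first example in [1, Sec. V] has two mutualistic species, and the second has such a pair together with an independent third species. In both, $r_p^i\le3$, $a_p^{ii}=-1$, and $\sum_{j\ne i}|a_p^{ij}|\le0.1$. Hence $[0,R]^n$ is positively invariant for every $R\ge10/3$, and $d(G)=0$. The best bounds reported in [1], for two switching signals, are $5.56$ and $6.27$ in the first example and $3.17$ and $6.06$ in the second. The entropy is in fact $0$ for every switching signal and every initial set $K\subset\mathbb R^n_{\ge0}$.

**Example 2.** Consider a ring of $n\ge3$ repressors,
$$\dot x_i=-x_i+\frac{\kappa_\sigma}{1+x_{i-1}^2},\qquad i\in\mathbb Z/n\mathbb Z,$$
with $\kappa_1=2$, $\kappa_2=4$, active rates tending to $1/2$, and $K$ in the open positive orthant. The box $[r,R]^n$ is positively invariant if $R\ge4$ and $0<r\le2/(1+R^2)$, and (R1) holds on it. For the $\infty$-norm we have $\hat\mu_p\le\frac{3\sqrt3}{8}\kappa_p-1$. With these constants the bound of [1] is about $0.95\,n$, whereas (3) gives $h(f_\sigma,K)\le0.95$ for all $n$.

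## V. Proofs of main results

Both the upper bound and the construction rest on one description of $d(C)$, in terms of the exterior powers in which the sign pattern preserves an orthant.

### A. Orders and invariant cones

Throughout this subsection, $C$ is a strongly connected signed graph on $\{1,\dots,m\}$.

Given a tuple of distinct vertices, a *move* of sign $s$ replaces an entry $j$ by a vertex $i$ outside the tuple, where $(j\to i,s)$ is an edge. Moves carry any $k$-element set to any other. Indeed, to exchange $j\in S$ for $i\notin S$, take a simple directed path from $j$ to $i$. Advance the last member of $S$ on this path to $i$, then the previous member to the vacated vertex, and so on.

We call $k\in\{1,\dots,m\}$ an *order* of $C$ if there is an alternating $\pm1$-valued function $\chi$ on $k$-tuples of distinct vertices that each move multiplies by its sign. The number $m$ is always an order, and we also count $0$ as one.

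**Lemma 1.**

1. *The largest difference between consecutive orders of $C$ is $d(C)+1$. If $C$ is not coherent, its only orders are $0$ and $m$.*
2. *If some edges are deleted from $C$, the components $C'$ of the resulting graph satisfy $\sum_{C'}d(C')\le d(C)$.*

The patterns that have nontrivial orders are those familiar from $k$-positivity [13], [14]. A direct proof is given in Appendix A.

Fix an order $k\ge1$. The vectors $\chi(i_1,\dots,i_k)\,e_{i_1}\wedge\dots\wedge e_{i_k}$ form an orthonormal basis of $\Lambda^k\mathbb R^m$, indexed by $k$-element sets. The words *nonnegative* and *positive* will refer to coordinates in this basis.

If $A$ conforms to $C$, its additive compound acting on $\Lambda^k\mathbb R^m$ is a Metzler matrix. The off-diagonal entry corresponding to a move $j\to i$ is $|a_{ij}|$, and the other off-diagonal entries are zero. Hence $\Lambda^k\Phi$ is nonnegative for every forward transition matrix $\Phi$ of a linear system with conforming coefficients.

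Let $Q_k\subset\mathbb R^m$ be the union of all $k$-planes having a nonnegative Plücker vector. Let $Q_k^+$ be the set of nonzero vectors in $k$-planes having a positive Plücker vector. Put $Q_0:=\{0\}$ and $Q_0^+:=\emptyset$. Then $Q_k$ is closed, $Q_k^+\subset Q_k$ is open, both are invariant under multiplication by nonzero scalars, and $Q_m=\mathbb R^m$. For $\Phi$ as above,
$$\Phi Q_k\subset Q_k.\tag{6}$$

The next lemma is a measurable counterpart of the Floquet bundles in [9]. It is proved in Appendix B.

**Lemma 2.** *Let $\theta$ be an invertible ergodic measure-preserving transformation of a probability space. Let $A(z,t)$ be bounded, measurable, and conforming to $C$, with $A(\theta z,t)=A(z,t+1)$. Denote by $\Phi_t(z)$ the transition matrix from time $0$ to time $t$. Suppose that, for each definite edge $j\to i$, we have $\int_0^1|a_{ij}(z,t)|\,dt>0$ with positive probability.*

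*Then for any orders $k<l$ there is a measurable family of oriented subspaces $V(z)$ of dimension $l-k$, determined by $A(z,\cdot)$, such that almost surely:*

1. *$\Phi_1(z)$ maps $V(z)$ onto $V(\theta z)$ and preserves the orientation;*
2. *if $\Phi_t(z)v\in Q_l\setminus Q_k^+$ for all $t\in\mathbb Z$, then $v\in V(z)$.*

For the construction we need a converse: a gap between orders allows a drop in rank. A *shear* is a matrix $I+t\,s\,e_ie_j^\top$, where $(j\to i,s)$ is an edge and $t\ge0$ is rational.

**Lemma 3.** *There are a coordinate projection $P$ and a finite product $M$ of shears and copies of $P$, beginning and ending with $P$, such that $\operatorname{rank}P-\operatorname{rank}M\ge d(C)$.*

The proof is in Appendix C. It uses the principle that the obstructions to controllability of a matrix semigroup are invariant cones in exterior powers (cf. [16], [17]).

As an illustration, take the cooperative star with leaves $1,2,3$ and center $4$, and let $P$ keep the first two coordinates. Add successively $x_1$ to $x_4$, $x_4$ to $x_3$, $2x_2$ to $x_4$, $x_4$ to $x_1$, $2x_3$ to $x_4$, and $x_4$ to $x_2$. This takes $(1,-1,0,0)$ to $(0,0,1,1)$, which $P$ annihilates.

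### B. Invariant measures

Let $\theta$ be an invertible measure-preserving transformation of a standard probability space with measure $\nu$. For invariant $\sigma$-algebras $\mathcal F'\subset\mathcal F$, let $h_\nu(\mathcal F|\mathcal F')$ be the entropy of the factor $\mathcal F$ relative to $\mathcal F'$. We use two standard facts.

- **(F1)** Relative entropy is additive along a chain of factors. It is multiplied by $|t|$ when $\theta$ is replaced by $\theta^t$, and it is the average of its values over the ergodic components of $\nu$. See [18], [19].
- **(F2)** If $\nu$ is ergodic, there is an invariant $\sigma$-algebra $\Pi$ with $\mathcal F'\subset\Pi\subset\mathcal F$ and $h_\nu(\Pi|\mathcal F')=0$ such that two copies of $\mathcal F$, joined conditionally independently over $\Pi$, form an ergodic system. One can take the relative Pinsker factor. See [20], [21].

Suppose that (1) is bounded. Let $\mathcal U$ be the space of measurable functions from $\mathbb R$ to the probability vectors in $\mathbb R^{\mathcal P}$, with the weak-* topology of $L^\infty$. Let $\mathcal X$ be the space of paths $\mathbb R\to X$ with Lipschitz constant at most $\max_p\max_X|f_p|$, with locally uniform convergence. Set
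$$\Omega:=\mathcal U\times\mathcal X\times[0,1]^{\mathbb Z},\qquad Z:=\Omega\times\mathcal X .$$
These spaces are compact and metrizable, and the unit time shift $\theta$ is a homeomorphism of each. We write points of $Z$ as $(u,y,w,x)$. The coordinates $y$ and $w$ serve only to account for negative values of $\hat\mu_p$ in (3).

Fix $\omega_0=(u^\sigma,y^0,w^0)\in\Omega$. Here $u_p^\sigma$ is the indicator of $\{t:\sigma(t)=p\}$, the path $y^0$ is one solution from $K$, and $w^0$ is arbitrary for now. Functions on $[0,\infty)$ are extended as constants to negative times.

Let $Z_\infty$ be the set of all limits of sequences $\theta^{t_j}(\omega_0,\xi_\sigma(\cdot,x_j))$ with $x_j\in K$ and $t_j\to\infty$. It is compact and invariant. Passing to the limit in the integral equation shows that on $Z_\infty$ both $x$ and $y$ solve
$$\dot x=\sum_pu_p(t)f_p(x),\qquad t\in\mathbb R.\tag{7}$$
For an invariant probability measure $\nu$ on $Z$, let $h(\nu)$ be its entropy relative to the factor $\Omega$.

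**Lemma 4.** *For each $h'<h(f_\sigma,K)$, there are integers $T_j\to\infty$ and an invariant probability measure $\nu$ on $Z_\infty$ such that $h(\nu)\ge h'$ and the marginal of $\nu$ on $\Omega$ is $\lim_jT_j^{-1}\sum_{t=0}^{T_j-1}\delta_{\theta^t\omega_0}$.*

This is one half of the relative variational principle [18], taken along a single base orbit. See Appendix D.

On $Z$ define $A(t):=\sum_pu_p(t)J_xf_p(x(t))$. For ergodic $\nu$, let $\lambda(\nu)$ and $\lambda^C(\nu)$ be the largest Lyapunov exponents of $\dot v=A(t)v$ and $\dot v=A_C(t)v$. If the system conforms to $G$, then $A$ is block triangular with respect to the components, so $\lambda^C(\nu)\le\lambda(\nu)$. The next lemma is the main step of the upper bound.

**Lemma 5.** *Under the assumptions of Theorem 1, every ergodic $\nu$ on $Z_\infty$ satisfies*
$$h(\nu)\le\sum_Cd(C)\,\lambda^C(\nu)^+ .$$

*Proof.* **Step 1: reduction to one component.** Call a mode $p$ *used* if $\int_0^1u_p\,dt>0$ with positive probability. The other modes are almost surely absent from (7). Delete from $G$ each definite edge whose derivative vanishes on $X$ in all used modes.

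Under (R2), each path $x_i(\cdot)$ is either everywhere positive or identically zero, and by ergodicity the same alternative holds almost surely. If it is zero, call $i$ *extinct* and delete all edges into $i$ as well.

Let $G'$ be the resulting graph. Almost surely, $A(t)$ conforms to $G'$ for almost all $t$. So a component $C'$ of $G'$ inside a component $C$ of $G$ has $\lambda^{C'}(\nu)\le\lambda^C(\nu)$. By Lemma 1(2), it suffices to prove the inequality for $G'$.

List the components of $G'$ so that edges between them point forward, and fix one, again denoted by $C$, with $m$ vertices. Let $\mathcal F'$ be generated by $\Omega$ and the paths of the earlier components. Let $\mathcal F$ be generated by $\mathcal F'$ and $x_C(\cdot)$. By (F1), it suffices to show that
$$H:=h_\nu(\mathcal F|\mathcal F')\le d(C)\,\lambda^C(\nu)^+.\tag{8}$$
We may assume that $H>0$. In particular, $C$ is not an extinct vertex. By regularity and the construction of $G'$, the matrix $A_C$ then satisfies the hypotheses of Lemma 2.

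**Step 2: differences of solutions lie between two cones.** Take $\Pi$ from (F2), so that $H=h_\nu(\mathcal F|\Pi)$, and let $\omega$ denote a point of this factor. It determines $u$ and the earlier paths, and thus a differential equation for $x_C$ alone, with solution map $\phi_t(\omega,\cdot)$.

Let $\nu_\omega$ be the conditional distribution of $x_C(0)$, and let $\Sigma_\omega$ be its support. Almost surely, every point of $\Sigma_\omega$ starts a solution that stays in the projection of $X$ for all real times, because this is a closed condition on the initial point. For integer $t$, the map $\phi_t(\omega,\cdot)$ carries $\nu_\omega$ to $\nu_{\theta^t\omega}$ and $\Sigma_\omega$ onto $\Sigma_{\theta^t\omega}$. We identify points of the factor $\mathcal F$ with pairs $(\omega,x)$, $x\in\Sigma_\omega$.

For $x,x'\in\Sigma_\omega$ we have
$$\phi_t(\omega,x')-\phi_t(\omega,x)=\Phi_t(\omega,x,x')(x'-x).\tag{9}$$
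Here $\Phi_t(\omega,x,x')$ is the transition matrix of the Jacobian block averaged over the segment between the two solutions. This averaged block conforms to $C$. As $x'\to x$, the transition matrix converges to that of $A_C$, which we denote by $\Phi_t(\omega,x)$.

Draw $x$ and $x'$ independently from $\nu_\omega$. By (6) and (9), for each order $k$ the event $\{x'-x\in Q_k\}$ is forward invariant. By (F2), its probability is $0$ or $1$. The probability is $1$ for $k=m$. It is $0$ for $k=0$, since otherwise $\nu_\omega$ would be a point mass and $H=0$. Hence there are consecutive orders $k<l$ with probabilities $0$ and $1$, respectively. Since $Q_l$ is closed and $Q_k^+$ is open,
$$\Sigma_\omega-\Sigma_\omega\subset Q_l\setminus Q_k^+\quad\text{almost surely.}\tag{10}$$

**Step 3: tangent spaces.** Let $V(\omega,x)$ be given by Lemma 2 for $A_C$ and these orders. By Lemma 1, $\dim V\le d(C)+1$.

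Suppose that $v$ is a limit of vectors $(x'-x)/|x'-x|$ with $x'\to x$ in $\Sigma_\omega$. The set $Q_l\setminus Q_k^+$ is a closed cone, so (9) and (10) give $\Phi_t(\omega,x)v\in Q_l\setminus Q_k^+$ for all $t\in\mathbb Z$. Thus $v\in V(\omega,x)$. Consequently, for almost every $(\omega,x)$,
$$\operatorname{dist}(x'-x,V(\omega,x))=o(|x'-x|)\quad\text{as }x'\to x\text{ in }\Sigma_\omega.\tag{11}$$

**Step 4: counting along the tangent spaces.** We now apply the counting argument behind Ruelle's inequality [4], [22] to $V$ alone. Let $\mathcal D_j$ be the partition according to the dyadic cube of side $r=2^{-j}$ that contains $x_C(0)$. These partitions increase and, together with $\Pi$, generate $\mathcal F$. For each integer $t\ne0$, therefore,
$$|t|H\le\liminf_{j\to\infty}H_\nu(\theta^{-t}\mathcal D_j\mid\mathcal D_j\vee\Pi)\le\liminf_{j\to\infty}\int\log N_j\,d\nu .$$
Here $N_j(\omega,x)$ is the number of cubes of side $r$ that receive positive mass when the restriction of $\nu_\omega$ to the cube of $x$ is pushed forward by $\phi_t(\omega,\cdot)$.

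By (9), $N_j$ is bounded uniformly in $j$, $\omega$, and $x$. By (9) and (11), for almost every $(\omega,x)$ and all large $j$, the pushed-forward measure is supported within distance $r$ of the ellipsoid
$$\phi_t(\omega,x)+\Phi_t(\omega,x)\{v\in V(\omega,x):|v|_2\le\sqrt m\,r\}.$$
Hence $\limsup_jN_j\le c_m\prod_i\max\{1,s_i\}$, where the $s_i$ are the singular values of $\Phi_t|_V$ and $c_m$ depends only on $m$. The reverse Fatou lemma gives
$$|t|H\le\log c_m+\int\sum_i\big(\log s_i(\Phi_t|_V)\big)^+d\nu .$$

Let $\lambda_1,\dots,\lambda_{l-k}$ be the Lyapunov exponents on $V$. Divide by $|t|$ and let $t\to+\infty$ and $t\to-\infty$. Oseledets' theorem and bounded convergence yield
$$H\le\sum_i\lambda_i^+,\qquad H\le\sum_i(-\lambda_i)^+ .$$
Since $H>0$, the second inequality forces a negative exponent. So at most $l-k-1\le d(C)$ exponents are positive, and each is at most $\lambda^C(\nu)$. The first inequality now gives (8). ∎

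### C. Proof of Theorem 1

Set $\hat\mu_p=\hat\mu_p^C=0$ for $p\notin\mathcal P_\infty$, and define the continuous functions
$$g:=\sum_p\hat\mu_p\int_0^1u_p\,dt,\qquad g^C:=\sum_p\hat\mu_p^C\int_0^1u_p\,dt .$$
The transition matrices of $A$ and $A_C$ over $[0,1]$ are continuous on $Z$. Apply Coppel's inequality along solutions at late times and pass to the limit. This shows that on $Z_\infty$ their norms are at most $e^g$ and $e^{g^C}$. Hence every ergodic $\nu'$ on $Z_\infty$ satisfies
$$\lambda(\nu')\le\int g\,d\nu',\qquad\lambda^C(\nu')\le\int g^C\,d\nu'.\tag{12}$$

First we prove (4). Put $c_p:=\sum_Cd(C)(\hat\mu_p^C)^+$. By Lemma 5 and (12), $h(\nu')$ is at most the $\nu'$-integral of $\sum_pc_p\int_0^1u_p\,dt$. Averaging over the ergodic components of the measure in Lemma 4 gives
$$h'\le\lim_{j\to\infty}\sum_pc_p\,\rho_p(T_j).$$
Since $\rho_p(t)\to0$ for $p\notin\mathcal P_\infty^+$, and $h'<h(f_\sigma,K)$ is arbitrary, (4) follows.

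Next we prove (3). Fix $\delta>0$ and write $g_t:=g(\theta^t\omega_0)+\delta$. The difference of two solutions from $K$ obeys a linear equation whose matrix is an average of Jacobians over $\operatorname{co}(\xi_\sigma(t,K))$. By convexity of $\mu$ and Coppel's inequality, there is an integer $t_0$ such that
$$\operatorname{diam}\xi_\sigma(t+1,K)\le e^{g_t}\operatorname{diam}\xi_\sigma(t,K)\qquad\text{for all integers }t\ge t_0.$$
Choose $w_t^0:=1$ for $t\le t_0$, and $w^0_{t+1}:=\min\{1,w_t^0e^{g_t}\}$ for $t\ge t_0$. By induction, $\operatorname{diam}\xi_\sigma(t,K)\le w_t^0\operatorname{diam}X$.

Define the continuous function $\varphi:=\log\max\{1,w_0e^{g+\delta}\}\ge0$ on $\Omega$. On $Z_\infty$ we then have
$$|x(0)-y(0)|\le w_0\operatorname{diam}X,\qquad w_1=w_0\,e^{g+\delta-\varphi}.$$
We claim that every ergodic $\nu'$ on $Z_\infty$ satisfies
$$h(\nu')\le d(G)\int\varphi\,d\nu'.\tag{13}$$
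The event $\{w_0=0\}$ is invariant. If it has probability one, then $x=y$ almost surely and $h(\nu')=0$. Otherwise, $g+\delta-\varphi=\log w_1-\log w_0$ almost surely. This bounded function has mean zero, by the ergodic theorem and Poincaré recurrence. Thus $\lambda(\nu')\le\int\varphi\,d\nu'$ by (12), and Lemma 5 gives (13).

Finally, induction on $T\ge t_0$ shows that
$$\sum_{t=t_0}^{T-1}\varphi(\theta^t\omega_0)=\max_{t_0\le T'\le T}\ \sum_{t=t_0}^{T'-1}g_t=\max_{t_0\le T'\le T}\Big(\sum_p\hat\mu_p\tau_p(T')+\delta T'\Big)+O(1).$$
Hence the measure $\nu$ of Lemma 4 satisfies
$$\int\varphi\,d\nu\le\Big(\limsup_{t\to\infty}\sum_{p\in\mathcal P_\infty^+}\hat\mu_p\rho_p(t)\Big)^++\delta .$$
Average (13) over the ergodic components of $\nu$. Letting $h'\nearrow h(f_\sigma,K)$ and $\delta\searrow0$ gives (3). ∎

### D. Proof of Theorem 2

We construct a period map that sends a lattice of rank $d(G)$ to the origin while stretching a small box around each lattice point. The collapse of the lattice will take a fixed time, however large the stretching is.

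**Step 1: the lattice.** Apply Lemma 3 to each component to obtain $P_C$ and $M_C$, and set $P:=\bigoplus_CP_C$. Concatenate the products defining the $M_C$, replacing each $P_C$ by $P$. Since $M_C=P_CM_CP_C$, this gives
$$L_q\cdots L_1=\bigoplus_CM_C,$$
where each $L_r$ is a shear or $P$.

The rational subspace $\ker M_C\cap\operatorname{im}P_C$ has dimension at least $d(C)$. Choose in it a lattice $\Gamma_C$ of rank $d(C)$ consisting of integer vectors, and let $\Gamma:=\bigoplus_C\Gamma_C$. After multiplying $\Gamma$ by a common denominator, we may assume that $L_r\cdots L_1\Gamma\subset\mathbb Z^n$ for all $r$.

**Step 2: the modes.** Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $0\le\psi'\le4$ and $\psi=k$ on $[k-\frac13,k+\frac13]$ for each integer $k$. Let $a:=\min_Ca_C$, and let $D$ be the diagonal matrix with entry $a_C$ at each vertex of $C$. We use three kinds of modes:

- for each edge $(j\to i,s)$, the mode $x\mapsto\frac a4\,s\,\psi(x_j)\,e_i$;
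- the contracting mode $x\mapsto-c(I-P)x$, with $c>0$;
- the expanding mode $x\mapsto Dx$.

All of them conform to $G$ and satisfy (5), for every value of $c$.

One period of the switching signal goes through $L_1,\dots,L_q$ in turn. For a shear with parameter $t$, run the mode of its edge for time $4t/a$. This produces the map $x\mapsto x+ts\,\psi(x_j)e_i$. For a factor $P$, run the contracting mode for unit time. These steps take a total time $\tau_0$ that does not depend on $c$. The period ends by running the expanding mode for time $\tau$.

As $c\to\infty$, each contracting step converges to $P$, so the period map converges locally uniformly to a continuous map $\Psi$. For $\ell\in\mathbb Z^n$ and $|v|_\infty\le\frac13$, the step corresponding to a shear $L$ maps $\ell+v$ to $L\ell+v$. By Step 1, therefore,
$$\Psi(\ell+v)=e^{\tau D}Pv\qquad\text{for all }\ell\in\Gamma,\ |v|_\infty\le\tfrac13.\tag{14}$$

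Let $\Gamma_\tau:=\{\ell\in\Gamma:|e^{-\tau D}\ell|_\infty\le\frac16\}$. Then $\#\Gamma_\tau\ge c_0\exp(\tau\sum_Cd(C)a_C)$ with $c_0>0$ independent of $\tau$. Fix $\tau$ so large that $e^{a\tau}\ge4$ and
$$\frac{\log\#\Gamma_\tau}{\tau_0+\tau}\ge\sum_Cd(C)\,a_C-\varepsilon.\tag{15}$$

**Step 3: strict signs and boundedness.** Let $B=[b_{ij}]$ have $b_{ij}=s$ for each definite edge $(j\to i,s)$, and zeros elsewhere. Add $\delta(B-nI)x$, with $\delta>0$, to every mode. This preserves (5) and gives property 1.

Take $c$ large and then $\delta$ small. The new period map is then $\Psi+\Delta$, with $|\Delta|_\infty\le\frac13$ on the finitely many boxes $\ell+[-\frac13,\frac13]^n$, $\ell\in\Gamma_\tau$.

During one period, the solutions from these boxes stay in some cube $[-R,R]^n$. Add $-\zeta(x_i)$ to the $i$-th equation of every mode, where $\zeta$ is smooth, odd, nondecreasing, and zero on $[-R,R]$. If $\zeta(R+1)$ is large enough, then $K:=[-R-1,R+1]^n$ is positively invariant for every mode. Properties 1 and 2 are preserved, and the period map on the boxes is unchanged.

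**Step 4: counting solutions.** Take any cyclic sequence $(\ell_t)_{t\in\mathbb Z/T\mathbb Z}$ in $\Gamma_\tau$. On sequences $(v_t)$ with $|v_t|_\infty\le\frac13$, consider the continuous map
$$v_t':=e^{-\tau D}P\big(\ell_{t+1}+v_{t+1}-\Delta(\ell_t+v_t)\big)+(I-P)\Delta(\ell_{t-1}+v_{t-1}).$$
The coordinates kept by $P$ have modulus at most $\frac16+\frac14\cdot\frac23=\frac13$, and the others have modulus at most $\frac13$. By Brouwer's theorem, the map has a fixed point. Using (14) and $P\ell_{t+1}=\ell_{t+1}$, we see that the fixed point satisfies
$$(\Psi+\Delta)(\ell_t+v_t)=\ell_{t+1}+v_{t+1}\qquad\text{for all }t.$$

Thus every sequence of $T$ boxes is visited by a solution from $K$. Distinct boxes are at least $\frac13$ apart, so $N(\frac13,T(\tau_0+\tau))\ge(\#\Gamma_\tau)^T$. Property 3 follows from (15). ∎

### E. Proof of Theorem 3

By Lemma 4 and (F1), it suffices to show that $h(\nu)=0$ for every ergodic $\nu$ on $Z_\infty$. Apply (F2) to the whole system over $\Omega$, and let $x,x'$ be two paths that are conditionally independent over $\Pi$. Their joint law is ergodic, and they share the same $u$. The difference $v:=x'-x$ solves $\dot v=\bar A(t)v$, where
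$$\bar A(t):=\sum_pu_p(t)\int_0^1J_xf_p\big(x(t)+r\,v(t)\big)\,dr .$$
Exchanging $x$ and $x'$ preserves the joint law and $\bar A$, and reverses the sign of $v$.

Delete from $G$ all edges $j\to i$ for which $\int_0^1|\bar a_{ij}|\,dt=0$ almost surely. The components of the remaining graph are still chains. List them so that edges between them point forward.

Suppose that $v$ is not almost surely zero, and let $C$ be the first component for which $v_C$ is not. Then $\dot v_C=\bar A_Cv_C$, and by ergodicity $v_C(0)\ne0$ almost surely. Moreover, Lemma 2 applies to $\bar A_C$.

By Lemma 1, all of $0,\dots,\#C$ are orders of $C$. By (6), each event $\{v_C(0)\in Q_k\}$ has probability $0$ or $1$. Hence for some $k$ we have, almost surely, $v_C(t)\in Q_{k+1}\setminus Q_k$ for all $t\in\mathbb Z$.

By Lemma 2, $v_C(0)$ lies on an oriented line determined by $\bar A_C$. The event that it points in the positive direction is invariant. It has probability $\frac12$ by the exchange symmetry, which contradicts ergodicity.

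Thus $x=x'$ almost surely. This means that $x$ is $\Pi$-measurable, and so $h(\nu)=0$. ∎

## VI. Conclusion

For bounded regular switched systems, the optimal constant in the matrix-measure bound for topological entropy has been determined for every signed interconnection graph. It is additive over strongly connected components. It is independent of size for chains and rings, and within three of the dimension for every other component.

Three questions are not settled here. We do not know whether regularity can be removed from Theorem 1 in general when $d(G)>0$. The systems in Theorem 2 use switching, so the optimal constant for time-invariant systems may be smaller than $d(G)$. Finally, we have not shown that $d(G)$ is optimal within a parametric class such as Lotka–Volterra systems.

## Appendix: Proofs of technical lemmas

### A. Proof of Lemma 1

The condition that a move imposes on $\chi$ is symmetric in the two tuples, so the directions of edges can be ignored.

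The number $1$ is an order exactly when $\beta_+(C)=1$. An alternating $\pm1$-valued function on $(m-1)$-tuples has the form $\chi(\mathbf i)=\epsilon_r\operatorname{sgn}(\mathbf i,r)$, where $r$ is the missing vertex. A move transposes an entry with the missing vertex, so the condition becomes $s=-\epsilon_i\epsilon_j$. Hence $m-1$ is an order exactly when $\beta_-(C)=1$.

For part 1, we distinguish four cases.

*Case 1: $C$ is not coherent.* For $1\le k<m$, some two $k$-tuples are related by moves of both signs. The only orders are $0$ and $m$, and $\beta_\pm(C)=0$. The gap is $m=d(C)+1$.

*Case 2: $C$ is coherent and a vertex $c$ has three neighbors $a,b,e$.* Let $2\le k\le m-2$. Take a $k$-tuple that contains $a$ and $b$ but neither $c$ nor $e$. Perform the exchange familiar from pebble motion [23]:
$$a\to c\to e,\qquad b\to c\to a,\qquad e\to c\to b .$$
Each of the three skeleton edges is used twice, so the product of the signs is $+1$. But two entries have been transposed. Thus $k$ is not an order, and the largest gap is $m-\beta_+(C)-\beta_-(C)$.

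*Case 3: $C$ is a chain.* Reflecting coordinates does not affect the orders, so we may take the path $1,\dots,m$ to have positive edges. Moves preserve the set of increasing tuples and connect all of them. So $\chi$ can be, and must be, constant on increasing tuples. Every $k$ is an order.

*Case 4: $C$ is a ring.* Normalize the path $1,\dots,m$ as in Case 3, and let $s$ be the sign of the edge between $m$ and $1$. Replacing the last entry $m$ of an increasing $k$-tuple by $1$ multiplies $\chi$ by $(-1)^{k-1}$. Hence $k\in\{1,\dots,m-1\}$ is an order exactly when $s=(-1)^{k-1}$. As $m\ge3$, the largest gap is $2$.

For part 2, deleting edges from a chain leaves only chains as components. Deleting edges from a ring leaves either one ring or only chains. In the remaining case, put $\beta:=\beta_+(C)+\beta_-(C)$. Each $C'$ satisfies $\beta_\pm(C')\ge\beta_\pm(C)$. Part 1 and the description of the orders $1$ and $\#C'-1$ then give $d(C')\le(\#C'-1-\beta)^+$. These numbers sum to at most $m-1-\beta=d(C)$. ∎

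### B. Proof of Lemma 2

Fix an order $k$ with $1\le k<m$. Then $C$ is coherent, so all its edges are definite. Let $\Phi(t,t')$ be the transition matrix from $t'$ to $t$, and put $W(t,t'):=\Lambda^k\Phi(t,t')$.

The generator of $W$ is bounded and Metzler. So there is a constant $b$ such that, for $t\ge t'$, the diagonal entries of $W(t,t')$ are at least $e^{-b(t-t')}$, and the entry corresponding to a move $j\to i$ is at least $e^{-b(t-t')}\int_{t'}^t|a_{ij}|$. By ergodicity, $\int_0^\infty|a_{ij}|=\infty$ almost surely for every edge. Since moves connect all $k$-element sets, $W(T,0)$ is almost surely positive for all large $T$.

Consequently there are an integer $T$ and a number $\eta>0$ such that, with positive probability, all entries of $W(T,0)$ lie in $[\eta,1/\eta]$. Almost surely, such blocks occur on infinitely many disjoint intervals in both time directions. By Birkhoff's theorem [24], these blocks and their transposes contract Hilbert's projective metric by a fixed factor less than one. The factors between them do not expand it.

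It follows that the nested images of the nonnegative orthant under $W(0,-t)$ shrink to a positive ray as $t\to\infty$. The same holds for $W(t,0)^\top$. Both rays are limits of decomposable vectors, so they represent $k$-planes $E_k$ and $E_k^*$. Put $F_k:=(E_k^*)^\perp$. The two rays have positive inner product, so $E_k\oplus F_k=\mathbb R^m$.

For the extreme orders, put $E_0=F_m:=\{0\}$ and $E_m=F_0:=\mathbb R^m$. By construction, $\Phi_1$ carries $E_k$ and $F_k$ to the corresponding spaces at $\theta z$. It also preserves the orientation of $E_k$ given by its positive Plücker vector. We need three further properties.

1. If $k<l$ are orders, then $E_k\subset E_l$. Indeed, coordinate planes have nonnegative Plücker vectors, so $E_k=\lim_{t\to\infty}\Phi(0,-t)\operatorname{span}\{e_1,\dots,e_k\}$, and likewise for $l$.
2. If $\Phi_{-t}v\in Q_l$ for all integers $t\ge0$, then $v\in E_l$. Indeed, $v$ lies in the image under $\Phi(0,-t)$ of an $l$-plane with nonnegative Plücker vector, and these images converge to $E_l$.
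3. If $v\notin F_k$, then $\Phi_tv\in Q_k^+$ for all large $t$. To see this, extend $v$ to a complement of $F_k$. Choose its Plücker vector $\pi$ to have positive inner product with the ray of $E_k^*$. The normalized rows of $W(t,0)$ converge to that ray, so $W(t,0)\pi$ is eventually positive.

Set $V:=E_l\cap F_k$. By the first property, $E_l=E_k\oplus V$. Hence $\dim V=l-k$, and the orientations of $E_k$ and $E_l$ induce an orientation of $V$ that $\Phi_1$ preserves. The other two properties give assertion 2 of the lemma. ∎

### C. Proof of Lemma 3

Choose consecutive orders $k<l$ with $l-k=d(C)+1$, and any coordinate projection $P$ of rank $l-1$. Let $\mathcal S$ be the semigroup generated by the shears and by the matrices that multiply one coordinate by a positive rational number.

Among all finite products $PS_1PS_2\cdots P$ with $S_i\in\mathcal S$, let $M$ have the least rank, say $r$. We show that $r$ is an order. Since $r\le l-1$, this forces $r\le k$, and so $\operatorname{rank}P-r\ge d(C)$.

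We may assume that $r\ge1$. The matrix $\Lambda^rM$ has rank one, say $\Lambda^rM=\pi\kappa^\top$ with rational $\pi,\kappa\ne0$. For $S\in\mathcal S$, put $\gamma(S):=\kappa^\top(\Lambda^rS)\pi$. Then
$$\Lambda^r(MSM)=\gamma(S)\,\Lambda^rM,$$
so $\gamma(S)\ne0$ by the minimality of $r$.

Write $S$ as a product of generators. Each generator has only one entry that depends on its parameter. So $\gamma(S)$ is affine in each parameter separately, with rational coefficients. Change the parameters one at a time until all generators equal $I$. A change of sign at any step would give a zero at an admissible rational parameter, which is impossible. Thus $\gamma$ has constant sign on $\mathcal S$.

Let $\mathcal O$ be the closed convex cone generated by the vectors $(\Lambda^rS)\pi$. It is nonzero and invariant under $\Lambda^r\mathcal S$, and it lies in a half-space.

If a vector of $\mathcal O$ is expanded in the standard basis, each of its terms also belongs to $\mathcal O$. To isolate a term, scale the coordinates outside its index set by a rational factor tending to zero. In particular, $\mathcal O$ contains a basis vector up to sign.

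Now suppose that $\epsilon\,e_j\wedge e_{i_2}\wedge\dots\wedge e_{i_r}\in\mathcal O$, and that replacing $j$ by $i$ is a move of sign $s$. Applying the corresponding shear and isolating the new term gives
$$\epsilon s\,e_i\wedge e_{i_2}\wedge\dots\wedge e_{i_r}\in\mathcal O.$$
Moves connect all $r$-element sets, so $\mathcal O$ contains every basis vector with at least one sign. If it contained one with both signs, it would contain all with both signs, and would not lie in a half-space. Hence each basis vector occurs with exactly one sign. These signs form a function $\chi$ as in the definition of an order.

Finally, positive rational diagonal matrices commute with $P$ and conjugate shears to shears. They can therefore be moved to the left end of $M$ and discarded without changing the rank. ∎

### D. Proof of Lemma 4

We follow Misiurewicz's argument [25, Sec. 8.2]. By Grönwall's inequality on $X$, the entropy is unchanged if solutions are compared only at integer times. Hence there are $\varepsilon>0$, integers $T_j\to\infty$, and finite sets $S_j\subset K$ such that $\log\#S_j\ge h'T_j$ and the solutions from $S_j$ are pairwise $\varepsilon$-separated on $\{0,\dots,T_j-1\}$.

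Let $m_j$ be the uniform measure on the points $(\omega_0,\xi_\sigma(\cdot,x))$, $x\in S_j$, and put
$$\nu_j:=\frac1{T_j}\sum_{t=0}^{T_j-1}\theta^t_*m_j .$$
Pass to a subsequence along which $\nu_j\to\nu$. Then $\nu$ is invariant, is supported on $Z_\infty$, and has the stated marginal.

Let $\mathcal A$ be a finite partition of $Z$ according to the value of $x(0)$, using cells in $X$ of diameter less than $\varepsilon$ whose boundaries are $\nu$-null. Write $\mathcal A^q:=\bigvee_{t=0}^{q-1}\theta^{-t}\mathcal A$. By separation, $H_{m_j}(\mathcal A^{T_j})=\log\#S_j$. Cutting the time interval into blocks of length $q$, with each of the $q$ possible offsets, gives
$$q\log\#S_j\le\sum_{t=0}^{T_j-1}H_{\theta^t_*m_j}(\mathcal A^q)+2q^2\log\#\mathcal A .$$

Let $\mathcal B$ be a finite partition of $\Omega$ with $\nu$-null boundaries. Each measure $\theta^t_*m_j$ lies over a single point of $\Omega$, so conditioning on $\mathcal B$ does not change the terms of the sum. Conditional entropy is concave in the measure, so the sum is at most $T_jH_{\nu_j}(\mathcal A^q|\mathcal B)$.

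Dividing by $T_j$ and letting $j\to\infty$ gives $qh'\le H_\nu(\mathcal A^q|\mathcal B)$. Now let $\mathcal B$ increase to the Borel $\sigma$-algebra of $\Omega$, divide by $q$, and let $q\to\infty$. This yields $h(\nu)\ge h'$. ∎
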